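# The Efficient Kernel Bayes Smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel mean embeddings allow smoothing in state space models that are known only through training samples. The nonparametric kernel Bayes smoother of Nishiyama et al. is guaranteed to converge at the slowest of the rates assumed for its filter and its backward conditional kernel means. We give a cheaper variant that needs no such rates, and we determine its error to first order. Learning the dynamics from $l$ transitions costs $O_p(l^{-1/2})$, with no eigenvalue decay condition and no sample splitting. For known or discrete measurement processes, the smoother is root-$l$ asymptotically Gaussian and attains the local asymptotic minimax bound, including the constant. Under a mixing condition this holds jointly over all times and all test sequences of all lengths, and one bootstrap radius gives simultaneous confidence balls for them all. Learned continuous measurements have a Gaussian limit at a rate free of the state dimension. Finally, on a class covered by our results, we show that the rate hypothesis of the earlier theorem fails for generic models, whichever estimator is used.

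## 1 Introduction

Smoothing is the task of recovering the past states of a dynamical system from a record of noisy observations. When no parametric model is available, the transition and measurement processes can be learned from examples, with each distribution represented by its mean in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The kernel sum rule [18] and kernel Bayes' rule [8] perform inference in this representation.

Nishiyama et al. [16] combined these rules into the *nKB-smoother*. Their Theorem 3.1 reads as follows. Let $\xi_t(x,\tilde x)$ be the inner product of the backward conditional kernel means $m_{X_t|x,z_{1:t}}$ and $m_{X_t|\tilde x,z_{1:t}}$, and let $\Delta\xi_t$ be the inner product of their estimation errors. Suppose that
$$\xi_t\in\mathcal H\otimes\mathcal H,\qquad \|\Delta\xi_t\|_{\mathcal H\otimes\mathcal H}=O_p(l^{-2\beta_t}).\tag{1}$$
Then a smoothing error $O_p(l^{-\alpha_{t+1}})$ at time $t+1$ gives an error $O_p(l^{-\alpha_t})$ at time $t$, where $\alpha_t=\min\{\alpha_{t+1},\beta_t\}$.

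The exponents available for this recursion are small. The bounds for kernel Bayes' rule [8] and its importance-weighted form [22] lose a fraction of the exponent at each update. Optimal rates for conditional kernel means are known [13], and they are nonparametric. Time-uniform results exist for nonparametric hidden Markov models with finitely many states [5], for filters built from approximated densities [3], and for perturbed Feynman–Kac models [6]. These bound the inference error by the model error.

In this paper we present the *efficient kernel Bayes smoother (eKB-smoother)*, whose error can be of smaller order than that of the model it learns. We prove four results.

- The exponents $\beta_t$ disappear. The error is $O_p(l^{-1/2}+\tau)$, where $\tau$ is the error of one static regression of the state on the observation (Theorem 3.1).
- The error has a Gaussian limit, which a multiplier bootstrap reproduces, even when training uses a single trajectory. Under mixing, the convergence is in the supremum norm over all test sequences (Theorem 3.2).
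- For independent samples and known or discrete measurements, no estimator has smaller local asymptotic risk (Theorem 3.3).
- For generic smooth transition densities, (1) fails for every $\beta_t>0$ (Proposition 4.1). A better backward estimator therefore cannot produce our results through the earlier theorem.

We know of no earlier limit law or efficiency theorem for a kernel Bayes filter or smoother.

Several ideas come from elsewhere. Pointwise multiplication of learned messages appears in kernel belief propagation [17], and a kernel forward–backward smoother appears in [9]. The regularizer is that of [8], used here to reduce bias in the spirit of twicing [15]. Root-$l$ plug-in estimation is known for a linear functional of a kernel regression [11]. The closest sequential result is that of Wang, Qi and Wong [21], who obtain this rate for a scalar policy value using sieves, with bounds that grow with the horizon. Luedtke and Chung [14] develop efficiency and bootstrap theory for Hilbert-valued one-step estimators. Our stability proof combines classical forgetting (see [7]) with a strong and a weak norm [12] and complex perturbation of the filter [19].

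Our convergence theorems concern the modified algorithm, and we make no such claim for the original matrices of [16]. They replace (1) by smoothness assumptions on the model, which are discussed in Section 3.1. All proofs are in the supplementary materials.

## 2 Preliminaries: Kernel Means and Operators

**RKHS and kernel means:** Let $k$ be a measurable positive-definite kernel on a measurable space $\mathcal X$, with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $k_x=k(\cdot,x)$. The kernel mean of a distribution $\pi$ is $m_\pi=\int k_x\,d\pi(x)$, so $\langle f,m_\pi\rangle=\pi(f)$. Unmarked norms are RKHS or operator norms. We write $(a\otimes b)v=\langle b,v\rangle a$ and $M_fv=fv$, and HS denotes the Hilbert–Schmidt operators. The letter $K$ denotes constants that may change between occurrences.

**Covariance operator:** For the law $\mu$ of the training states, let $C=\int k_x\otimes k_x\,d\mu(x)$. Then
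$$\langle u,Cv\rangle=\mu(uv),\qquad \|Cv\|\le\|v\|_\infty\le\|v\|.$$
Since $C$ has finite trace, the inclusion of $\mathcal H$ in $L^2(\mu)$ is compact.

**Algebras:** We call $\mathcal H$ an *algebra* if $1\in\mathcal H$ and $\|uv\|\le K\|u\|\|v\|$. Sobolev spaces of order above $d/2$ on a $d$-dimensional cube or torus are examples. Any kernel $k_0$ bounded by one, on any domain, can be enlarged to have this property: take $k\propto\sum_{j\ge0}(j+1)^{-2}k_0^j$. The weights are subconvolutive (compare [4]), so $Kk-k^2$ is positive definite, and the product and inclusion theorems of [1] apply.

**Tightness:** A sequence of random subsets of a Hilbert space is *tight* if, for every $\epsilon>0$, the $\epsilon$-neighborhood of some fixed finite set eventually contains them with probability at least $1-\epsilon$. For single random elements this is the usual notion. Outer probabilities are used wherever measurability is in question.

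## 3 Efficient Kernel Bayesian Smoothing

### 3.1 Learning Setting for State Space Models

The initial state $x_0$ has a given prior $\pi$.

- **Transition Process:** States follow a Markov kernel $P$, with $Pv(x)=\int v(x')P(x,dx')$. We observe pairs $(\tilde X_i,\tilde X_i')$, $i\le l$.
- **Measurement Process:** Given the state $x$, the observation has density $z\mapsto g_z(x)$ with respect to a fixed measure on $\mathcal Z$. We observe pairs $(X_i,Z_i)$, $i\le n$, where $n\to\infty$ with $l$.

Two sampling schemes are allowed. In *independent sampling*, the two samples are independent and i.i.d., with $\tilde X_i,X_i\sim\mu$. In *trajectory sampling*, $n=l$ and $(\tilde X_i,\tilde X'_i)=(X_i,X_{i+1})$ come from one stationary run with marginal $\mu$ and summable $\beta$-mixing coefficients.

A *query* is a pair $\iota=(t,z_{1:T})$ with $1\le t\le T$. With $Q_z=PM_{g_z}$, its smoothing kernel mean $m_\iota=m_{X_t|z_{1:T}}$ satisfies
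$$\langle f,m_\iota\rangle=\frac{\gamma_\iota(f)}{\gamma_\iota(1)},\qquad \gamma_\iota(f)=\pi\big(Q_{z_1}\cdots Q_{z_t}M_fQ_{z_{t+1}}\cdots Q_{z_T}1\big).\tag{2}$$
The case $t=T$ is filtering. We consider a set $\mathcal I$ of queries with observations in $\mathcal Z_0\subset\mathcal Z$, and put $\|m\|_{\mathcal I}=\sup_{\iota\in\mathcal I}\|m_\iota\|$. Our assumptions are:

**(A1)** $\mathcal H$ is an algebra and $C$ is injective.

**(A2)** $P$ is bounded on $\mathcal H$, and some bounded operator $P^\dagger$ on $\mathcal H$ satisfies $\mu(uPv)=\mu(vP^\dagger u)$ for all $u,v\in\mathcal H$.

**(A3)** $r_0=d\pi/d\mu$ lies in $\mathcal H$, and $\{g_z:z\in\mathcal Z_0\}$ is relatively compact in $\mathcal H$.

Conditions of this type underlie the existing analyses of kernel Bayesian inference [8, 18, 22]. The condition on $P^\dagger$ takes the place of $\xi_t\in\mathcal H\otimes\mathcal H$. The latter forces the backward operator to be compact, whereas (A2) asks only for boundedness.

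We treat two regimes.

**(F) Finitely many queries.** The sets $\mathcal I$ and $\mathcal Z_0$ are finite, and $\gamma_\iota(1)>0$ on $\mathcal I$. No transition density or filter stability is required.

**(U) All queries.** The set $\mathcal I$ contains all queries, of all lengths, with observations in $\mathcal Z_0$. Here $P(x,dx')=p(x,x')\mu(dx')$, with all sections $p(x,\cdot)$ and $p(\cdot,x')$ in a bounded subset of $\mathcal H$. Moreover, for some $j_0\ge1$ and $c>0$,
$$Q_{z_1}\cdots Q_{z_{j_0}}v\ge c\,\mu(v)\quad\text{for all measurable }v\ge0\text{ and }z_1,\dots,z_{j_0}\in\mathcal Z_0.\tag{3}$$

### 3.2 The Efficient Kernel Bayes Smoother (eKB-smoother)

Define the empirical moments
$$\hat C=\frac1l\sum_i k_{\tilde X_i}\otimes k_{\tilde X_i},\qquad \hat Y=\frac1l\sum_i k_{\tilde X_i}\otimes k_{\tilde X'_i},$$
$$\hat C'=\frac1n\sum_i k_{X_i}\otimes k_{X_i},\qquad \hat y_z=\frac1n\sum_i\psi_{z,i}k_{X_i}.$$
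The weights $\psi_z\in\mathbb R^n$ are chosen so that $\hat y_z$ estimates $y_z=Cg_z=\mu(g_z)\,\mathbb E[k_X\mid Z=z]$. Rescaling $g_z$ does not change (2). In Theorem 3.1 one may therefore normalize $\mu(g_z)=1$ and use the weights of any conditional kernel mean estimator. We describe its accuracy by a deterministic sequence $\tau$.

**(A4)** $n^{-1/2}\le\tau\to0$, and $\{(\hat y_z-y_z)/\tau:z\in\mathcal Z_0\}$ is tight.

The tightness holds, for example, when $\sup_z\|\hat y_z-y_z\|=o_p(\tau)$. With $\lambda=l^{-1/2}$, set
$$\hat P=\hat C(\hat C^2+\lambda^2I)^{-1}\hat Y,\qquad \hat g_z=\hat C'(\hat C'^2+\tau^2I)^{-1}\hat y_z.\tag{4}$$
If the measurement process is known, take $\hat g_z=g_z$ and $\tau=0$, and omit (A4).

The estimator $\hat m_\iota$ is (2) with $Q_z$ replaced by $\hat Q_z=\hat PM_{\hat g_z}$. It is set to zero if the denominator vanishes. Its Gram matrix form is as follows.

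> **Algorithm 1: The eKB-smoother**
>
> **Input:** training data, $m_\pi$, $\tau$, and $z_{1:T}$.
>
> **Initialize:** $\Omega=G_{\tilde X}(G_{\tilde X}^2+lI)^{-1}$, $A=G_{\tilde X'\tilde X}\Omega$, and $D_s=\mathrm{diag}\big(G_{\tilde X'X}G_X(G_X^2+n^2\tau^2I)^{-1}\psi_{z_s}\big)$. For known measurements, $D_s=\mathrm{diag}(g_{z_s}(\tilde X_i'))_i$.
>
> **Forward:** $a^{(1)}=D_1\Omega\,(m_\pi(\tilde X_i))_i$ and $a^{(s)}=D_sA^\top a^{(s-1)}$.
>
> **Backward:** $b^{(T)}=\mathbf 1$ and $b^{(s-1)}=AD_sb^{(s)}$.
>
> **Return:** $w_i^{(t)}=a_i^{(t)}b_i^{(t)}/(a^{(t)\top}b^{(t)})$ and $\hat m_\iota=\sum_iw_i^{(t)}k_{\tilde X'_i}$.

When $A^\top a^{(t)}$ has no zero entry, the weights obey a recursion $w^{(t)}=\Gamma^{(t)}w^{(t+1)}$ of the form used in [16], with
$$\Gamma^{(t)}=\mathrm{diag}(a^{(t)})\,A\,\mathrm{diag}(A^\top a^{(t)})^{-1}.$$

### 3.3 Computational Cost

The inverted matrices do not depend on the test sequence. For $n=l$ and given weights $\psi_z$, a sequence of length $T$ costs $O(l^3+Tl^2)$. The nKB-smoother costs $O(Tl^3)$.

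### 3.4 Limit Law and Efficiency of Smoothing

Collect the training residuals in $\mathbf N=(N,(N_z)_z)$, where
$$N=\hat Y-\hat CP,\qquad N_z=\hat y_z-\hat C'g_z.$$
For known measurements put $N_z=0$. Define operators $\Lambda_z$ by
$$\langle u,\Lambda_zv\rangle=\langle u,N(g_zv)\rangle+\langle vP^\dagger u,N_z\rangle.$$
Given $\iota$ and $f\in\mathcal H$, put $g_s=g_{z_s}$, $F_t=f-\langle f,m_\iota\rangle$, and $F_s=1$ for $s\ne t$. Let
$$u_1=r_0/\gamma_\iota(1),\quad u_{s+1}=F_sg_sP^\dagger u_s,\qquad v_T=F_T,\quad v_s=F_sQ_{z_{s+1}}v_{s+1}.$$
Exactly one of $u_s,v_s$ depends on $f$, and it does so linearly. Hence
$$\langle f,(\mathcal D\mathbf N)_\iota\rangle=\sum_{s=1}^T\langle u_s,\Lambda_{z_s}v_s\rangle\tag{5}$$
defines a deterministic linear map $\mathcal D$.

**Theorem 3.1.** *Assume (A1)–(A4), either sampling scheme, and (F) or (U). Then $\|\mathcal D\mathbf N\|_{\mathcal I}\le K(\|N\|+\sup_z\|N_z\|)$ for every $\mathbf N$, and*
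$$\|\hat m-m-\mathcal D\mathbf N\|_{\mathcal I}=o_p(l^{-1/2}+\tau),\qquad \|\hat m-m\|_{\mathcal I}=O_p(l^{-1/2}+\tau).$$
*Under (F), the last bound needs only $\|\hat y_z-y_z\|=O_p(\tau)$ in place of tightness.*

Thus, if the static regression converges at rate $l^{-\alpha}$ and $n=l$, then $\alpha_t=\min\{1/2,\alpha\}$ for every $t$. The regression cannot be avoided: when $T=1$ and $\pi P=\mu$, the target is $\mathbb E[k_X\mid Z=z_1]$ itself.

For the limit law, let $n=l$ and consider three measurement settings, each with a rate $\nu_l$.

- **(K) Known.** The set $\mathcal Z_0$ may be infinite, and $\nu_l=\sqrt l$.
- **(D) Discrete.** $\mathcal Z$ is countable with counting measure, $\mathcal Z_0$ is finite, $\psi_{z,i}=1\{Z_i=z\}$, and $\nu_l=1/\tau=\sqrt l$.
- **(C) Continuous.** $\mathcal Z=\mathbb R^q$, $\mathcal Z_0$ is finite, and the Lebesgue densities $z\mapsto g_z(x)$ lie in one Hölder ball of order $\varsigma>0$. Take $\psi_{z,i}=h^{-q}L((Z_i-z)/h)$, where $L$ is bounded, has compact support and integral one, and has vanishing moments of orders $1,\dots,\lfloor\varsigma\rfloor$. Let $lh^q\to\infty$, $lh^{q+2\varsigma}\to0$, and $\nu_l=1/\tau=\sqrt{lh^q}$.

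Let $\hat m^\flat$ be the estimator recomputed after multiplying the $i$th term of each empirical moment by $1+W_i$, where the $W_i$ are standard normal and independent of each other and of the data. Let $\hat c_\delta$ be the conditional $(1-\delta)$-quantile of $\|\hat m^\flat-\hat m\|_{\mathcal I}$ given the data.

**Theorem 3.2.** *Assume (A1)–(A3), either sampling scheme, (F) or (U), and one of (K), (D), (C). Then*
$$\nu_l(\hat m-m)\Rightarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal I;\mathcal H),$$
*where $\mathbb G$ is tight, centered and Gaussian. With $\chi_z=\sum_{s:z_s=z}v_sP^\dagger u_s$, the variance of $\langle f,\mathbb G_\iota\rangle$ is*
$$\begin{aligned}
\text{(K):}\quad&V=\mathbb E\Big[\Big(\sum_su_s(\tilde X)\{(g_sv_s)(\tilde X')-P(g_sv_s)(\tilde X)\}\Big)^2\Big],\\
\text{(D):}\quad&V+\mathbb E\Big[\Big(\sum_z\chi_z(X)\big(1\{Z=z\}-g_z(X)\big)\Big)^2\Big],\\
\text{(C):}\quad&\|L\|_{L^2}^2\sum_z\mu(g_z\chi_z^2).
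\end{aligned}$$
*Given the data, $\nu_l(\hat m^\flat-\hat m)$ converges weakly to $\mathbb G$ in probability. If $\mathbb G$ is not almost surely zero, then for $0<\delta<1$,*
$$\Pr\big(\|\hat m_\iota-m_\iota\|\le\hat c_\delta\text{ for all }\iota\in\mathcal I\big)\to1-\delta.$$

To state optimality, let $\mathcal S$ be the space of sums $\sigma=\sigma_1+\sigma_2$ with
$$\sigma_1(x,x')\in\mathrm{Span}\big\{u(x)(v(x')-Pv(x))\big\},\qquad \sigma_2(x,z')\in\mathrm{Span}\big\{u(x)(1\{z'=z\}-g_z(x))\big\},$$
where $u,v\in\mathcal H$ and $z\in\mathcal Z_0$. In setting (K), take $\sigma_2=0$. Multiply the transition kernel by $1+\sigma_1/\sqrt l$ and the measurement density by $1+\sigma_2/\sqrt l$. Denote the resulting expectation and smoothing means by $\mathbb E_{l,\sigma}$ and $m^{l,\sigma}$.

**Theorem 3.3.** *Assume (A1)–(A3), independent sampling, (F) or (U), and (K) or (D). For every estimator sequence $\tilde m$ and every bounded, continuous, nondecreasing loss $\ell\ge0$,*
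$$\sup_{\mathcal S_0\subset\mathcal S\text{ finite}}\ \liminf_{l\to\infty}\ \max_{\sigma\in\mathcal S_0}\ \mathbb E_{l,\sigma}\,\ell\big(\sqrt l\,\|\tilde m-m^{l,\sigma}\|_{\mathcal I}\big)\ \ge\ \mathbb E\,\ell(\|\mathbb G\|_{\mathcal I}).$$
*The eKB-smoother attains equality.*

## 4 Examples and Comparison

### 4.1 Noisy and Deterministic Dynamics

Let $\mathcal X$ be a $d$-dimensional torus with a Sobolev kernel of order above $d/2$. Let $\mu$ and $\pi$ have smooth positive densities, and let $g_z(x)$ be smooth and positive, with $\mathcal Z_0$ compact.

If the state follows a smooth map plus noise with a smooth positive density, possibly multimodal, then (A1)–(A3) and (U) hold.

If the state follows a smooth diffeomorphism without noise, then (A1)–(A3) still hold and $N=0$. With independent sampling and known measurements, the error on finitely many queries is $o_p(l^{-1/2})$. Here the backward operator is composition with the inverse map. It is not compact, so even the first condition in (1) fails.

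Condition (3) cannot simply be deleted. Take two states, $P=I$, and an informative binary measurement. After $n_1$ ones and $n_0$ zeros, the posterior log-odds are a constant plus $n_1\vartheta_1-n_0\vartheta_0$, with $\vartheta_0,\vartheta_1>0$. Two arbitrarily close models with different ratios $\vartheta_1/\vartheta_0$ have posteriors concentrated on opposite states for suitable long sequences.

### 4.2 Generic Failure of the Backward Rate

Give the following class the topology of $\mathcal H\otimes\mathcal H$:
$$\mathcal M=\Big\{p\in\mathcal H\otimes\mathcal H:\ \inf p>0,\ \int p(x,x')\,\mu(dx')=1\text{ for all }x\Big\}.$$
It is an open subset of a closed affine space, so the complement of any meager subset is dense.

**Proposition 4.1.** *Assume (A1), (A3) and independent sampling. Suppose $\mathcal H$ is infinite-dimensional and contains $1/v$ whenever $v\in\mathcal H$ and $\inf v>0$, as the Sobolev algebras do. Fix a query with $t<T$ and all $g_{z_s}>0$.*

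*Every $p\in\mathcal M$ satisfies (A2) and $\xi_t\in\mathcal H\otimes\mathcal H$. However, for any sequence of estimators of the backward conditional kernel mean, the set of $p\in\mathcal M$ for which (1) holds with some $\beta_t>0$ is meager.*

With known or discrete measurements, the eKB-smoother is root-$l$ consistent and efficient at every point of $\mathcal M$.

## 5 Conclusion

Smoothing kernel means can be estimated much more accurately than the backward conditional kernel means from which they are built. The eKB-smoother reduces their estimation, to first order, to a bounded linear function of empirical moments. This yields the rate, the limit law, simultaneous confidence balls and efficiency. Our results leave open misspecified models, and exact simultaneous coverage over a continuum of observation values when the measurement process is learned.

## 6 Supplementary Materials

### 6.1 Proof of Theorem 3.1

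Put $\theta=\lambda+\tau$ and $\Delta_z=\hat Q_z-Q_z$. For known measurements, omit all terms involving $\hat C'$ or $N_z$.

**Tightness of the moments:** We first show that
$$(\hat C-C)/\lambda,\ \ (\hat C'-C)/\tau,\ \ N/\lambda\ \text{ are tight in HS},\qquad \{N_z/\tau\}_{z\in\mathcal Z_0}\text{ is tight in }\mathcal H.\tag{6}$$
The rest of the proof uses only (6) and the self-adjointness of $\hat C$ and $\hat C'$.

Let $\Pi_J$ project onto the first $J$ vectors of an orthonormal basis. By Markov's inequality, random elements $U_l$ with bounded second moments are tight if
$$\lim_{J\to\infty}\limsup_l\mathbb E\|(I-\Pi_J)U_l\|^2=0.\tag{7}$$
Each of $\hat C-C$, $\hat C'-C$ and $N$ is an average of bounded, centered, stationary terms $Y_i$ in HS. For $N$ these are $k_{\tilde X_i}\otimes(k_{\tilde X'_i}-P^*k_{\tilde X_i})$. For the normalized sum, the expectation in (7) is at most
$$2\sum_{i\ge1}\big|\mathbb E\langle(I-\Pi_J)Y_1,(I-\Pi_J)Y_i\rangle\big|.$$
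Each term tends to zero as $J\to\infty$. The terms are dominated, uniformly in $J$, by a multiple of the summable mixing coefficients. Thus (7) holds. Finally, $N_z=\hat y_z-y_z-(\hat C'-C)g_z$, so (A3) and (A4) give the last part of (6).

**Regularized inversion:** Call random operators $U$ *negligible* if $\|U\|=O_p(1)$ and $\|Uv\|=o_p(1)$ for each fixed $v$. By approximation with a finite net, such operators tend to zero uniformly on tight sets. No independence is needed. Applying this to images of the unit ball gives $\|UN\|=o_p(\lambda)$, and $\|UB\|=o_p(1)$ for every fixed compact operator $B$.

**Lemma 6.1.** *Let $R=\hat C(\hat C^2+\lambda^2I)^{-1}$ and $S=I-R\hat C$. Then $S$, $\lambda R$, $CR-I$, $CS/\lambda$ and $SC/\lambda$ are negligible. The same holds for $R',S'$ defined from $\hat C'$ and $\tau$, with $\tau$ in place of $\lambda$.*

*Proof.* The spectral theorem gives $\|S\|\le1$, $\|\lambda R\|\le1/2$ and $\hat CS=\lambda^2R$. With $E=(\hat C-C)/\lambda$,
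$$CR-I=-S-E\lambda R,\qquad CS/\lambda=\lambda R-ES,\qquad SC/\lambda=\lambda R-SE.\tag{8}$$
Hence all five operators are bounded in probability. Since $RC=(CR)^*$, we also have $\|SC\|+\|\lambda RC\|=O_p(\lambda)$. The range of $C$ is dense, so $S$ and $\lambda R$ are negligible. The other claims follow from (8), using for the last that $Ev$ is tight for fixed $v$. □

This is where the regularizer matters. For ordinary ridge regression, $CS/\lambda$ would tend strongly to the identity and leave a first-order bias.

From (4),
$$\hat P-P=RN-SP,\qquad \hat g_z-g_z=R'N_z-S'g_z.\tag{9}$$
Also $\Delta_z=(\hat P-P)M_{\hat g_z}+PM_{\hat g_z-g_z}$. By (A2),
$$\langle u,C\Delta_zv\rangle=\langle u,C(\hat P-P)(\hat g_zv)\rangle+\langle vP^\dagger u,C(\hat g_z-g_z)\rangle.\tag{10}$$
Using only $\sup_z\|N_z\|=O_p(\tau)$, these identities give, uniformly in $z$,
$$\|\hat Q_z\|=O_p(1),\qquad\|C\Delta_z\|=O_p(\theta).\tag{11}$$
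With tightness, Lemma 6.1 gives $RN=o_p(1)$ and $CRN=N+o_p(\lambda)$. It also gives $\hat g_z-g_z=o_p(1)$ and $C(\hat g_z-g_z)=N_z+o_p(\tau)$, uniformly in $z$. Therefore, in operator norm and uniformly in $z$,
$$\Delta_z=-SQ_z+o_p(1),\qquad C\Delta_z=\Lambda_z-CSQ_z+o_p(\theta).\tag{12}$$

**Regime (F):** Boundedness of $\mathcal D$ is immediate from (5). Fix a query. All estimates below are uniform over $\|f\|\le1$.

Define $\hat v_s$ like $v_s$, with $\hat Q_z$ in place of $Q_z$. Since $\gamma_\iota(F_t)=0$, telescoping the product in (2) gives
$$\langle f,\hat m_\iota-m_\iota\rangle=\frac{\gamma_\iota(1)}{\hat\gamma_\iota(1)}\sum_{s=1}^T\langle u_s,C\Delta_{z_s}\hat v_s\rangle.\tag{13}$$
The same telescoping with every $F_s=1$, together with (11), gives $\hat\gamma_\iota(1)=\gamma_\iota(1)+O_p(\theta)$. So (11) and (13) prove the rate.

For the expansion, (12) and Lemma 6.1 show that $\Delta_z$, $(C\Delta_z-\Lambda_z)/\theta$ and their adjoints are negligible.

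If $s>t$, then $\hat v_s$ does not depend on $f$ and converges to $v_s$ in probability. The $s$th summand in (13) is therefore $\langle u_s,\Lambda_{z_s}v_s\rangle+o_p(\theta)$.

If $s\le t$, then $u_s$ does not depend on $f$, and the summand equals
$$\big\langle\hat Q_{z_t}^*\cdots\hat Q_{z_{s+1}}^*\Lambda_{z_s}^*u_s,\ F_t\,\hat Q_{z_{t+1}}\cdots\hat Q_{z_T}1\big\rangle+o_p(\theta).$$
The vector $\Lambda_{z_s}^*u_s/\theta$ is tight by (6), so removing the hats in the first argument changes it by $o_p(\theta)$. Removing them in the second changes it by $o_p(1)$. We again obtain $\langle u_s,\Lambda_{z_s}v_s\rangle+o_p(\theta)$, which proves the theorem under (F).

**Regime (U):** We need a deterministic bound for perturbations that need not preserve positivity.

**Lemma 6.2.** *Under (A1)–(A3) and (U), there are $\varepsilon_0>0$ and $K$, independent of the query, with the following property. Replace $Q_{z_s}$ in (2) by $Q_{z_s}+\Delta_s$, for arbitrary bounded operators $\Delta_s$, and call the ratio $\Phi_\Delta(f)$. Put $\varepsilon=\max_s\|\Delta_s\|$ and $\omega=\max_s\|C\Delta_s\|$. If $\varepsilon\le\varepsilon_0$, the denominator is nonzero and*
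$$\Big|\Phi_\Delta(f)-\Phi_0(f)-\sum_s\langle u_s,C\Delta_sv_s\rangle\Big|\le K\varepsilon\omega\|f\|.\tag{14}$$
*Moreover, $\sum_s\|u_s\|\|v_s\|\le K\|f\|$.*

*Proof. Step 1: forgetting in two norms.* Since $p$ and $g_z$ are uniformly bounded, $Q_zv\le K\mu(v)$ for $v\ge0$. With (3), this gives $1/K\le Q_z1\le K$.

Let $\eta_s$ be the true filtering distribution, with $\eta_0=\pi$. In Steps 1–3, divide $Q_{z_s}$ and $\Delta_s$ by $\eta_{s-1}(Q_{z_s}1)\in[1/K,K]$, and call the first result $Q_s$. This leaves $\Phi_\Delta$ unchanged and alters $\varepsilon,\omega$ by bounded factors. For $i\le j$, put
$$Q_{i,j}=Q_{i+1}\cdots Q_j,\qquad b_i=Q_{i,T}1,\qquad V_{i,j}v=Q_{i,j}v-\eta_j(v)b_i,$$
where $Q_{i,i}=I$. Then $\eta_iQ_{i,j}=\eta_j$ and $\eta_i(b_i)=1$.

The ratio $\sup b_i/\inf b_i$ is bounded. If $T-i\ge j_0$, this follows from $\mu(v)/K\le Q_{i,i+j_0}v\le K\mu(v)$ for $v\ge0$. Otherwise it follows from the bounds on $Q_z1$. Hence $1/K\le b_i\le K$.

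The Markov kernels $\bar Q_{i,j}v=Q_{i,j}(b_jv)/b_i$ compose, and every block of $j_0$ steps dominates $\mu/K$. They therefore contract oscillations by a factor $K\rho^{j-i}$, for a fixed $\rho\in(0,1)$. The function $V_{i,j}v/b_i$ equals $\bar Q_{i,j}(v/b_j)$ minus its mean under $b_i\,d\eta_i$. Consequently,
$$\|V_{i,j}v\|_\infty\le K\rho^{j-i}\|v\|_\infty.$$

The bounds on the sections of $p$ give
$$\|Q_sv\|\le K\|v\|_\infty,\qquad\|Q_sv\|_\infty\le K\|Cv\|,$$
where the second uses $Q_zv(x)=\langle p(x,\cdot)g_z,Cv\rangle$. In particular $\|b_s\|\le K$. The density $r_s=d\eta_s/d\mu$ is a bounded multiple of $g_s\int p(x,\cdot)\,\eta_{s-1}(dx)$, so $\|r_s\|\le K$ as well.

For $j-i\ge2$ we have $V_{i,j}=Q_{i+1}V_{i+1,j-1}Q_j$, and thus $\|V_{i,j}v\|\le K\rho^{j-i}\|Cv\|$. For $j-i\le1$, both terms defining $V_{i,j}$ are bounded operators for each of the norms $\|\cdot\|$ and $\|C\cdot\|$. In all cases,
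$$\|V_{i,j}v\|\le K\rho^{j-i}\|v\|,\qquad\|CV_{i,j}v\|\le K\rho^{j-i}\|Cv\|.\tag{15}$$

From now on, allow the $\Delta_s$ to act on the complexification of $\mathcal H$, extending all pairings bilinearly. Note that $\omega\le\varepsilon$.

*Step 2: the backward pass.* Set $\tilde b_T=1$ and
$$\kappa_s=1+\eta_{s-1}(\Delta_s\tilde b_s),\qquad\tilde b_{s-1}=\kappa_s^{-1}(Q_s+\Delta_s)\tilde b_s.$$
The errors $d_s=\tilde b_s-b_s$ satisfy $d_{s-1}=\kappa_s^{-1}(Q_sd_s+V_{s-1,s-1}\Delta_s\tilde b_s)$. Iterating,
$$d_i=\sum_{s>i}(\kappa_{i+1}\cdots\kappa_s)^{-1}V_{i,s-1}\Delta_s\tilde b_s.$$
Suppose $\|d_s\|\le1$ for all $s>i$. Then $|\kappa_s-1|\le K\varepsilon$, so $|\kappa_s|\ge\sqrt\rho$ if $\varepsilon_0$ is small. Summing the geometric series from (15) gives
$$\|d_i\|\le K\varepsilon\le1,\qquad\|Cd_i\|\le K\omega.$$
By backward induction, these bounds hold for all $i$.

*Step 3: the forward pass.* Regard measures as functionals on $\mathcal H$, with the dual norm. Set $\tilde\eta_0=\pi$ and
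$$\kappa'_s=1+\tilde\eta_{s-1}(\Delta_sb_s),\qquad\tilde\eta_s=(\kappa'_s)^{-1}\tilde\eta_{s-1}(Q_s+\Delta_s).$$
The errors $e_s=\tilde\eta_s-\eta_s$ satisfy $e_s=(\kappa_s')^{-1}(e_{s-1}Q_s+\tilde\eta_{s-1}\Delta_sV_{s,s})$, so
$$e_j=\sum_{s\le j}(\kappa'_s\cdots\kappa'_j)^{-1}\tilde\eta_{s-1}\Delta_sV_{s,j}.$$
Suppose $\|e_s\|\le K_1\omega$ for $s<j$, and $K_1\varepsilon_0\le1$. Since $\eta_{s-1}(\Delta_sv)=\langle r_{s-1},C\Delta_sv\rangle$, for $s\le j$ we have
$$\|\tilde\eta_{s-1}\Delta_s\|\le\|r_{s-1}\|\omega+K_1\omega\varepsilon\le K\omega,$$
with $K$ independent of $K_1$. Hence $|\kappa'_s|\ge\sqrt\rho$ for small $\varepsilon_0$, and (15) gives $\|e_j\|\le K_2\omega$, with $K_2$ independent of $K_1$. Choose $K_1=K_2$ and then $\varepsilon_0$. Induction gives $\|e_j\|\le K\omega$ for all $j$.

We now have
$$|\tilde\eta_t(f\tilde b_t)-\eta_t(fb_t)|=|e_t(f\tilde b_t)+\langle r_tf,Cd_t\rangle|\le K\omega\|f\|.$$
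In particular $|\tilde\eta_t(\tilde b_t)|\ge1/2$ for small $\varepsilon_0$. The nonzero factors $\kappa_s,\kappa'_s$ cancel in the ratio, so $\Phi_\Delta(f)=\tilde\eta_t(f\tilde b_t)/\tilde\eta_t(\tilde b_t)$. Therefore
$$|\Phi_\Delta(f)-\Phi_0(f)|\le K\omega\|f\|.\tag{16}$$

*Step 4: the remainder.* Return to the original scaling and assume $\varepsilon>0$. By (16), the function $\varphi(\zeta)=(\Phi_{\zeta\Delta}(f)-\Phi_0(f))/\zeta$ is holomorphic on $|\zeta|\le\varepsilon_0/\varepsilon$ and bounded there by $K\omega\|f\|$. The quotient rule gives $\varphi(0)=\sum_s\langle u_s,C\Delta_sv_s\rangle$. Schwarz's lemma then gives $|\varphi(1)-\varphi(0)|\le2K\omega\|f\|\varepsilon/\varepsilon_0$, which is (14).

The bound on $\varphi(0)$ is homogeneous in $\Delta$. So for all bounded operators $\Delta_s$,
$$\Big|\sum_s\langle u_s,C\Delta_sv_s\rangle\Big|\le K\|f\|\max_s\|C\Delta_s\|.$$
Because $C$ has dense range, $C\Delta_s$ can approximate $u_s\otimes v_s/(\|u_s\|\|v_s\|)$ whenever both vectors are nonzero. This proves the last claim. □

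The last claim of Lemma 6.2 and (5) give the bound on $\mathcal D$. Under (U) we have $\|Pv\|\le K\|v\|_{L^2(\mu)}$, so $P$ is compact. Lemma 6.1 then gives $\|SP\|=o_p(1)$ and $\|CSP\|=o_p(\lambda)$, and (12) becomes
$$\sup_z\|\Delta_z\|=o_p(1),\qquad\sup_z\|C\Delta_z-\Lambda_z\|=o_p(\theta).$$
Apply Lemma 6.2 with $\Delta_s=\Delta_{z_s}$. Uniformly over queries and $\|f\|\le1$, the remainder in (14) is $o_p(\theta)$ by (11). Replacing $C\Delta_{z_s}$ by $\Lambda_{z_s}$ costs another $o_p(\theta)$. This proves the expansion, and the rate follows from (6). □

### 6.2 Proof of Theorem 3.2

**Gaussian limit:** Regard $\mathbf N$ as an element of the separable Hilbert space $\mathcal K=\mathrm{HS}\oplus\mathcal H^{\mathcal Z_0}$, or $\mathcal K=\mathrm{HS}$ in setting (K). Put
$$U_{li}=\frac{\nu_l}{l}\Big(k_{\tilde X_i}\otimes(k_{\tilde X'_i}-P^*k_{\tilde X_i}),\ \big(k_{X_i}\{\psi_{z,i}-\mathbb E[\psi_{z,i}\mid X_i]\}\big)_z\Big).$$
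In (K) and (D), $\nu_l\mathbf N=\sum_iU_{li}$. In (C), Taylor's formula gives $\sup_x|\mathbb E[\psi_{z,i}\mid X_i=x]-g_z(x)|=O(h^\varsigma)$, so the identity holds up to $O(\nu_lh^\varsigma)=o(1)$.

The $U_{li}$ are martingale differences with $\|U_{li}\|\le K/\nu_l\to0$. For a trajectory, use the filtration generated at time $i$ by $X_{1:i+1}$ and $Z_{1:i}$. In both sampling schemes, the transition and measurement components are conditionally uncorrelated. In (C), the transition component contributes total variance $O(h^q)$, and uniformly in $x$,
$$h^q\,\mathrm{Cov}(\psi_{z,i},\psi_{z',i}\mid X_i=x)\to1\{z=z'\}\|L\|_{L^2}^2\,g_z(x).$$

It follows that the sum of the conditional covariance operators converges in $L^1$, entrywise and in trace, to a deterministic trace-class operator $\Sigma$. For a trajectory this uses the ergodic theorem. In (K) and (D), $\Sigma$ is the covariance of one term of the average $\mathbf N$. In (C), it is block diagonal, with transition block zero and measurement blocks $\|L\|_{L^2}^2\int g_z(x)\,k_x\otimes k_x\,d\mu(x)$.

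A real martingale array with uniformly vanishing increments, whose summed conditional variances converge in probability to a constant, is asymptotically normal with that variance [10, Corollary 3.1]. This gives convergence of all finite-dimensional projections. By orthogonality, $\mathbb E\|(I-\Pi_J)\sum_iU_{li}\|^2\to\mathrm{tr}((I-\Pi_J)\Sigma)$, so (7) holds. Hence $\nu_l\mathbf N\Rightarrow\mathbb Z$, a centered Gaussian element with covariance $\Sigma$.

In particular, (6) holds. The expansion of Theorem 3.1 and the continuity of $\mathcal D$ give $\nu_l(\hat m-m)\Rightarrow\mathbb G=\mathcal D\mathbb Z$. Substituting $\Sigma$ in (5) gives the stated variances.

**Bootstrap:** Multiplication by the $W_i$ makes summands uncorrelated. Thus (7) shows that the reweighted moments also satisfy (6). In (C), the added bias is $O_p(h^\varsigma)=o_p(1/\nu_l)$. The reweighted covariance operators are self-adjoint, and Section 6.1 did not use their positivity. Subtracting the two expansions gives
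$$\nu_l(\hat m^\flat-\hat m)=\mathcal D\Big(\sum_iW_iU_{li}\Big)+o_p(1).$$
By Markov's inequality, the remainder also vanishes conditionally on the data, in probability.

Given the data, $\sum_iW_iU_{li}$ is Gaussian with covariance $\hat\Sigma=\sum_iU_{li}\otimes U_{li}$. Each entry of $\hat\Sigma$, and its trace, differs from the corresponding sum of conditional expectations by a martingale of variance at most $\sum_i\mathbb E\|U_{li}\|^4=O(\nu_l^{-2})$. So the entries and the trace converge in probability to those of $\Sigma$. Along almost surely convergent subsequences, (7) gives conditional weak convergence to $\mathbb Z$. This proves bootstrap consistency.

Finally, $\|\mathbb G\|_{\mathcal I}$ is a continuous seminorm of $\mathbb Z$. Its distribution function is positive on $(0,\infty)$, because zero lies in the support of $\mathbb Z$. It is log-concave there, because Gaussian measures are log-concave [2], and hence it is continuous there. If $\mathbb G$ is not almost surely zero, some coordinate is a nondegenerate normal variable, so there is no atom at zero. The distribution function of $\nu_l\|\hat m-m\|_{\mathcal I}$ and its bootstrap counterpart therefore converge uniformly to the same continuous limit, the latter in probability. The coverage statement follows. □

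### 6.3 Proof of Theorem 3.3

Pair the two samples into i.i.d. observations $(\tilde X_i,\tilde X'_i,X_i,Z_i)$, and write $\mathbf N=l^{-1}\sum_i\mathbf n_i$.

Each $\sigma_j$ is bounded and conditionally centered. For small $|\epsilon|$, the factors $1+\epsilon\sigma_j$ therefore define a submodel that is differentiable in quadratic mean, with score $\sigma$. This submodel satisfies our assumptions. Indeed, for $\sigma_1=u(x)(v(x')-Pv(x))$,
$$P_\epsilon f=Pf+\epsilon u\{P(vf)-(Pv)(Pf)\},\qquad P_\epsilon^\dagger f=P^\dagger f+\epsilon\{vP^\dagger(uf)-P^\dagger(ufPv)\},$$
and both are bounded by (A1). General $\sigma_1$ follow by linearity. The algebra property also preserves (A3) and the bounds on the sections of $p$, and (3) persists with a smaller constant.

Conditional centering and independence show that the derivatives at $\epsilon=0$ satisfy
$$\big(C\dot P,(C\dot g_z)_z\big)=\mathbb E[\sigma\mathbf n_1].$$
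Use the quotient rule under (F), or Lemma 6.2 under (U), to obtain
$$\big\|\sqrt l\,(m^{l,\sigma}-m)-\mathcal D\,\mathbb E[\sigma\mathbf n_1]\big\|_{\mathcal I}\to0.\tag{17}$$
Thus $\langle f,m_\iota\rangle$ has influence function $\langle f,(\mathcal D\mathbf n_1)_\iota\rangle$. By (5), this function belongs to $\mathcal S$, so it is the efficient influence function.

We use the local asymptotic minimax theorem [20, Theorem 25.21]. It states that, for a finite-dimensional parameter differentiable relative to a linear tangent set and for a subconvex loss, the local asymptotic minimax risk is at least the expected loss of a centered Gaussian vector with the covariance of the efficient influence function.

Apply it to finitely many coordinates $\langle f_j,m_{\iota_j}\rangle$ with $\|f_j\|\le1$, and the loss $x\mapsto\ell(\max_j|x_j|)$. The left side in Theorem 3.3 is then at least $\mathbb E\,\ell(\max_j|\langle f_j,\mathbb G_{\iota_j}\rangle|)$. The range of $\mathcal D$ on $\mathcal K$ is separable, so countably many such coordinates determine $\|\mathbb G\|_{\mathcal I}$. Monotone convergence proves the lower bound.

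The local alternatives are contiguous to the original model, so tightness and the expansion of Theorem 3.1 persist under them. Le Cam's third lemma [20, Example 6.7], applied to finite-dimensional projections, gives $\sqrt l\,\mathbf N\Rightarrow\mathbb Z+\mathbb E[\sigma\mathbf n_1]$. By (17), the shift cancels, and $\sqrt l(\hat m-m^{l,\sigma})\Rightarrow\mathbb G$ for every $\sigma$. This gives equality for $\hat m$. □

### 6.4 Proof of Proposition 4.1

Identify $p\in\mathcal M$ with an element of HS. Then $P=pC$ and $P^\dagger=p^*C$, which proves (A2). The filtering densities $r_s\propto g_sP^\dagger r_{s-1}$ lie in $\mathcal H$ and are positive for $s\ge1$. The backward operator is
$$B_pf=\frac{P^\dagger(fr_t)}{P^\dagger r_t},\qquad m_{X_t|x,z_{1:t}}=B_p^*k_x.$$
It is Hilbert–Schmidt, so $\xi_t$, which corresponds to $B_pB_p^*$, lies in $\mathcal H\otimes\mathcal H$. Since inversion is continuous in a Banach algebra, $p\mapsto B_p$ is continuous.

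Let $\Delta m_x$ be the error of the given estimator at $x$. For a finite sum $v=\sum_ic_ik_{x_i}$,
$$\Big\|\sum_ic_i\Delta m_{x_i}\Big\|^2=\langle\Delta\xi_t,v\otimes v\rangle\le\|\Delta\xi_t\|_{\mathcal H\otimes\mathcal H}\|v\|^2$$
whenever $\Delta\xi_t\in\mathcal H\otimes\mathcal H$. In that case the estimator has the form $x\mapsto\hat B_l^*k_x$ for a bounded operator $\hat B_l$, and $\|\hat B_l-B_p\|^2\le\|\Delta\xi_t\|_{\mathcal H\otimes\mathcal H}$. If the estimator has no such form, set $\|\hat B_l-B_p\|=\infty$.

Every $p$ satisfying (1) with $\beta_t>0$ therefore belongs to one of the sets
$$\mathcal M_j=\big\{p:\ {\Pr}_p\big(\|\hat B_l-B_p\|>1/\log l\big)\le1/4\text{ for all }l\ge j\big\},\qquad j\ge2.$$
For fixed $l$, the law of the sample is continuous in $p$ in total variation. Together with the continuity of $B_p$ and Fatou's lemma, this shows that $\mathcal M_j$ is closed. It remains to show that its interior is empty.

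Suppose $p$ is an interior point. Choose $u\in\mathcal H\setminus\{0\}$ with $\mu(ur_s)=0$ for $0\le s\le t$, and an orthonormal sequence $\phi_i$ in $\mathcal H$ with $\mu(\phi_i)=0$. For a small fixed $\epsilon>0$, all the densities
$$p_i(x,x')=p(x,x')+\epsilon u(x)\phi_i(x')$$
lie in $\mathcal M_j$. They have the same $r_0,\dots,r_t$ and the same $P^\dagger r_t$ as $p$. Hence
$$(B_{p_i}-B_p)u=\epsilon\,\mu(u^2r_t)\,\frac{\phi_i}{P^\dagger r_t}.$$
Here $\mu(u^2r_t)>0$, because $C$ is injective and $r_t>0$. Also $1=\|\phi_i\|\le K\|P^\dagger r_t\|\,\|\phi_i/P^\dagger r_t\|$. So $\|B_{p_i}-B_p\|\ge c_0$ for some $c_0>0$ and all $i$.

Fix $l\ge j$ with $2/\log l<c_0$. The events $\{\|\hat B_l-B_p\|\le1/\log l\}$ and $\{\|\hat B_l-B_{p_i}\|\le1/\log l\}$ are disjoint. They have probability at least $3/4$ under $p$ and $p_i$, respectively, so the two sample laws are at total variation distance at least $1/2$. But $\phi_i\to0$ in $L^2(\mu)$ by compactness of the inclusion, so this distance tends to zero as $i\to\infty$. This contradiction completes the proof. □
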